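# Dynamic State-Feedback Control for Stabilizable LPV Systems: Stability Under Arbitrary Variations and Asymptotically Sharp LQR Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study state feedback with a dynamically generated gain for polytopic linear parameter-varying (LPV) systems with measured parameters. Gießler et al. asked for a gain that is stabilizing under arbitrarily fast variations and converges to the linear quadratic regulator (LQR) gain when the parameter is constant. Assuming that the frozen LQR problems are well posed, we show that this is possible, with uniform exponential stability, if and only if some causal controller stabilizes the plant with finite worst-case energy. Our controller is finite-dimensional, and its convergence rate after a fixed delay can be prescribed.

For a positive definite state weight, we also track the gain that is optimal for the actual parameter trajectory, future included, with an error bound valid for every trajectory. If the $r$-th derivative of the parameter is bounded by $\nu$, the long-run worst-case error is $(\kappa_r+o(1))\nu$ as $\nu\to0$ and an observer gain grows. The constant $\kappa_r$ is explicit, and no causal gain improves on it, even without a stability requirement.

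**Index Terms**—LPV systems, LQR, dynamic state feedback, gain scheduling.

## I. Introduction

LPV models describe linear plants whose matrices change with a measured operating condition. A common design computes an optimal gain for each frozen parameter value and schedules these gains online [2].

This design has two weaknesses. Fast parameter variations can destabilize the loop although every frozen loop is stable [3]. Moreover, the frozen gain is generally not optimal once the parameter moves, because the optimal gain then depends on the parameter's future. We address both weaknesses with one controller.

### A. Literature Review

Gießler, Strehle, Illerhaus, and Hohmann [1] generate the gain by a policy gradient flow confined to a hyperrectangle. For a constant input matrix, their main results state exponential stability under arbitrary variations [1, Thm. 2] and convergence to the frozen LQR gain [1, Thm. 3]. The hyperrectangle must contain all frozen optimal gains, and all its elements must share one quadratic Lyapunov function for all parameter values. This can fail even for scalar plants. Later work on policy gradients for gain schedules [4] concerns a weighted sum of frozen costs.

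Closest to our first result is the realization approach of [5]–[7]. Blanchini et al. [7] characterize stabilizability by linear gain-scheduled compensators. They show that any frozen-time stabilizing family of compensator transfer functions, such as a pointwise optimal one, then has a realization that is stabilizing under arbitrary variations. These compensators are not of the form $u=-K(t)x$, and their optimality concerns frozen parameters. For discrete-time switched plants, Alves Lima et al. [9], [10] study stabilization by gains that depend on past modes and show that general controllers with memory can be replaced by static nonlinear ones. Our stabilizability certificate is essentially that of [6]–[8], and we do not claim it as new.

In online control, gains are extracted from state-input covariances in [11], and we use the same change of variables. Regret bounds for time-varying plants are known given a stabilizing gain sequence [12], or given sufficiently accurate forecasts [13]. Safeguarding a controller against untrusted forecasts is studied in [14] for disturbances of time-invariant plants, and forecasting the parameter is common in predictive LPV control [15]. We know of no earlier controller that is stabilizing under arbitrary variations and tracks the time-varying LQR gain with asymptotically minimal error.

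### B. Contributions

We make four contributions, and allow a parameter-dependent input matrix in each.

1. For every causally stabilizable plant, we construct a filter that turns any bounded candidate gain into a stabilizing one. It reproduces the candidate wherever the candidate is sufficiently stable itself (Theorem 1).
2. If the frozen LQR problems are well posed, we prove that causal stabilizability is necessary and sufficient for the objective of [1] with uniform exponential stability (Theorem 2).
3. For a positive definite state weight, we bound the distance to the time-varying optimal gain along every trajectory. This extends exact gain convergence from constants to sums of sinusoids with known frequencies (Theorem 3).
4. Under the same assumption, we determine the smallest worst-case tracking error to first order in a bound on the $r$-th parameter derivative, including its constant (Theorem 4).

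Example 3 also shows that [1, Thm. 3] does not hold as stated. Our proofs do not use it.

### C. Paper Organization

Section II collects facts on stabilizability and Riccati equations. Section III states the objectives and the controller, which Section IV analyzes. Section V gives examples, and Section VI concludes.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1$ for the $\ell_1$ norm and its induced norm. Further, $\operatorname{Sy}(X)=X+X^\top$, and $E^\dagger$ is the pseudoinverse. Parameter values are denoted by $\theta$ and trajectories by $\rho$. Differential equations hold almost everywhere.

The positive constants $c,\lambda$ may change from line to line. They may depend on the plant, the design, and the controller's initial state, but never on $\rho$, time, the plant state, or the rate $\alpha$ introduced below.

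## II. Preliminaries

### A. LPV Systems

Let $\mathcal P\subset\mathbb R^p$ be a compact convex polytope with nonempty interior, and let $\mathcal F$ be the set of measurable $\rho:\mathbb R_{\ge0}\to\mathcal P$. The plant is

$$\dot x=A(\rho(t))x+B(\rho(t))u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\tag{1}$$

where $A(\theta)=A_0+\sum_i\theta_iA_i$ and $B(\theta)=B_0+\sum_i\theta_iB_i$. Since $|x(s)|\le\int_s^{s+1}(|x|+|\dot x|)\,dt$, every solution satisfies

$$|x(s)|^2\le c\int_s^{s+1}(|x|^2+|u|^2)\,dt.\tag{2}$$

A map $\rho\mapsto u$ is *causal* if trajectories that agree on $[0,t)$ produce inputs that agree almost everywhere on $[0,t)$.

**Definition 1 (Causal stabilizability).** The plant is causally stabilizable if, for every $x(0)$, some causal map defined on the piecewise constant trajectories achieves $\sup_\rho\int_0^\infty(|x|^2+|u|^2)\,dt<\infty$.

This admits nonlinear controllers with unlimited memory.

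**Definition 2 (Stable lift).** A stable lift consists of a full-row-rank matrix $E\in\mathbb R^{n\times N}$ with $\|E\|\le1$ and continuous matrix functions $F,H$ on $\mathcal P$ such that

$$A(\theta)E+B(\theta)F(\theta)=EH(\theta),\tag{3}$$

and the transition matrix of $\dot z=H(\rho(t))z$ obeys $\|\Psi(t,s)\|\le ce^{-\lambda(t-s)}$ for all $\rho\in\mathcal F$ and $t\ge s\geq 0$.

**Lemma 1 (cf. [6]–[8], [10]).** *The plant is causally stabilizable if and only if it has a stable lift.*

Appendix A proves this version. The case $E=I$ covers quadratic stabilizability. In particular, if $X_1\succ0$ and $X_2$ satisfy the linear matrix inequalities (LMIs) $\operatorname{Sy}(A(\theta)X_1+B(\theta)X_2)\prec0$ at the vertices of $\mathcal P$, one may take $F=X_2X_1^{-1}$. These LMIs are feasible whenever those of [1, Thm. 2] are.

### B. Frozen and Time-Varying LQR

The cost from time $s$ is

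$$J=\int_s^\infty(x^\top Qx+u^\top Ru)\,dt.\tag{4}$$

As in [1], the following assumption holds throughout.

**Assumption 1.** $R\succ0$ and $Q\succeq0$. For every $\theta\in\mathcal P$, $(A(\theta),B(\theta))$ is stabilizable and $(A(\theta),\sqrt Q)$ is detectable.

The stabilizing solution $P^*_\theta$ of the algebraic Riccati equation is then continuous in $\theta$ [17, Thm. 11.2.1]. Put $K^*_\theta=R^{-1}B(\theta)^\top P^*_\theta$ and $A^*_\theta=A(\theta)-B(\theta)K^*_\theta$. By compactness, there are $M,\mu>0$ with $\|e^{A^*_\theta t}\|\le Me^{-\mu t}$ for all $\theta\in\mathcal P$.

Forecasts may leave $\mathcal P$, so we also use $\mathcal P_d=\{\theta:\operatorname{dist}(\theta,\mathcal P)\le d\}$.

**Lemma 2.** *Let $Q\succ0$ and let a stable lift exist. For some $d>0$, and after adjusting $M,\mu$, the following holds for all measurable $\rho,\rho'$ with values in $\mathcal P_d$. Along $\rho$, the equation*

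$$-\dot P=A^\top P+PA-PBR^{-1}B^\top P+Q\tag{5}$$

*has a solution with $c^{-1}I\preceq P_\rho(t)\preceq cI$ such that $P_\rho(t)$ depends only on $\rho(t+\cdot)$. The gain $K^\circ_\rho(t)=R^{-1}B(\rho(t))^\top P_\rho(t)$ yields a closed-loop transition matrix with*

$$\|\Phi^\circ_\rho(t,s)\|\le Me^{-\mu(t-s)}.\tag{6}$$

*With $J^\circ=x(s)^\top P_\rho(s)x(s)$, every input of finite cost satisfies*

$$J=J^\circ+\int_s^\infty|R^{1/2}(u+K^\circ_\rho x)|^2dt.\tag{7}$$

*Moreover,*

$$\|P_\rho(t)-P_{\rho'}(t)\|\le c\int_0^\infty e^{-2\mu\sigma}|\rho(t+\sigma)-\rho'(t+\sigma)|\,d\sigma.\tag{8}$$

Thus $K^\circ_\rho$ and $J^\circ$ are the optimal gain and cost when the entire trajectory is known in advance. For $\rho\equiv\theta$ we have $K^\circ_\rho=K^*_\theta$.

The first-order effect of a future perturbation $\psi$ on the optimal gain is

$$\Lambda_\theta(\psi)=R^{-1}B(\theta)^\top\!\int_0^\infty\! e^{A_\theta^{*\top}\sigma}\operatorname{Sy}\Big(P^*_\theta\sum_{i=1}^p\psi_i(\sigma)(A_i-B_iK^*_\theta)\Big)e^{A^*_\theta\sigma}d\sigma.\tag{9}$$

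**Lemma 3.** *In the setting of Lemma 2, fix an integer $r\ge1$ and let $\theta\in\mathcal P$. Suppose that, for all $\sigma\ge0$,*

$$|\rho(\sigma)-\theta|,\ |\rho'(\sigma)-\theta|\le\varepsilon(1+\sigma)^r,\qquad|\rho(\sigma)-\rho'(\sigma)|\le\nu(1+\sigma)^r.$$

*Then*

$$\|R^{-1}B(\theta)^\top(P_\rho(0)-P_{\rho'}(0))-\Lambda_\theta(\rho-\rho')\|\le c\varepsilon\nu.$$

Both lemmas rest on classical arguments [16] and are proved in Appendix B.

## III. Problem Formulation and Approach

We consider controllers $u=-K(t)x$ whose gain is the uniformly bounded output of a finite-dimensional differential equation driven by $\rho$. The closed-loop transition matrix is denoted by $\Phi$. The first objective is that of [1], in the uniform exponential form that its stability theorem provides.

**Objective 1.** Achieve

$$\|\Phi(t,s)\|\le ce^{-\lambda(t-s)}\qquad\text{for all }\rho\in\mathcal F,\ t\ge s\ge0,\tag{10}$$

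and $K(t)\to K^*_\theta$ whenever $\rho\equiv\theta$.

**Objective 2.** Subject to (10), make $\|K(t)-K^\circ_\rho(t)\|$ as small as causality permits.

We first compute a candidate gain without regard to stability, and then pass it through the following filter.

**Definition 3 (Gain filter).** Fix a stable lift and numbers $\alpha,b,\bar k>0$. For a measurable candidate with $\|\hat K(t)\|\le\bar k$, let

$$\dot S=\operatorname{Sy}\big((A-B\hat K)S\big)+I-\eta S+\gamma EZE^\top,\tag{11a}$$

$$\dot Z=\operatorname{Sy}(HZ)+\eta E^\dagger SE^{\dagger\top}-\gamma Z,\tag{11b}$$

$$K=(\hat KS-FZE^\top)(S+EZE^\top)^{-1}.\tag{11c}$$

Here $A,B,F,H$ are evaluated at $\rho(t)$, the initial values $S(0)\succ0$ and $Z(0)\succeq0$ are arbitrary, and

$$\eta=\max\{0,\operatorname{tr}S-b\},\qquad\gamma=\frac{\alpha}{1+\alpha\operatorname{tr}Z}.$$

**Remark 1.** The sum $S+EZE^\top$ is a Gramian of the closed loop. The part $S$ is handled by the candidate and the part $Z$ by the lift. If $S$ grows too large, the rate $\eta$ transfers some of it to $Z$, and the rate $\gamma$ returns it. When $Z=0$, we have $K=\hat K$.

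For Objective 1, the candidate is $K^*_{\rho(t)}$. For Objective 2, it is the optimal gain for a forecast of $\rho$.

**Definition 4 (Predictive candidate).** Let $Q\succ0$. Choose an observable pair $(\Gamma,C)$ with $p$ outputs and all eigenvalues of $\Gamma$ on the imaginary axis. Choose $L$ such that $\Gamma-LC$ is Hurwitz. With $\Pi$ the Euclidean projection onto $\mathcal P_d$, set

$$\begin{gathered}\dot\xi=\Gamma\xi+L(\rho(t)-C\xi),\qquad\hat\rho_t(\sigma)=\Pi\big(Ce^{\Gamma\sigma}\xi(t)\big),\\ \hat K(t)=R^{-1}B(\rho(t))^\top P_{\hat\rho_t}(0).\end{gathered}\tag{12}$$

The *model signals* are the functions $q(t)=Ce^{\Gamma t}\xi_0$.

By Lemma 2, $\hat K$ is a static Lipschitz function of $(\rho(t),\xi(t))$. It has a bound $\bar k$ that does not depend on $\Gamma$, $C$, or $L$.

## IV. Stability and Optimality Analysis

Subsection IV-A analyzes the filter and settles Objective 1. Subsection IV-B bounds the tracking error along every trajectory. Subsection IV-C proves asymptotic minimality of this error.

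### A. Stability and Frozen-Time Optimality

We choose the threshold so that

$$b\ge1+nM^2/\mu.\tag{13}$$

**Theorem 1.** *Consider the filter (11) with (13). There are $c,\lambda,\delta,\tau>0$, independent of $\alpha$, such that the following holds for every $\rho\in\mathcal F$ and every candidate bounded by $\bar k$.*

*(i) The solution exists for all $t\ge0$, the matrices $S,Z,K$ are bounded by $c$, and (10) holds.*

*(ii) Let $\bar K$ be a bounded measurable gain whose closed-loop transition matrix is bounded by $Me^{-\mu(t-s)}$ on an interval $[t_0,t_1)$, $t_1\le\infty$. On this interval,*

$$\|K(t)-\hat K(t)\|\le ce^{-\lambda(t-t_0)}+c\int_{t_0}^te^{-\lambda(t-s)}\|\hat K(s)-\bar K(s)\|\,ds.\tag{14}$$

*(iii) If in addition $\|\hat K-\bar K\|\le\delta$ on this interval, then there*

$$\|K(t)-\hat K(t)\|\le ce^{-\alpha(t-t_0-\tau)}.\tag{15}$$

*Proof.* (i) A unique local solution exists in the region $1+\alpha\operatorname{tr}Z>0$. Regard $\eta,\gamma\ge0$ as given functions of time along it. Write (11a) and (11b) as integral equations, using the transition matrices of $A-B\hat K-\eta I/2$ and $H-\gamma I/2$. Their successive approximations, started at zero, are positive semidefinite. Hence $S,Z\succeq0$.

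Since $\|E\|\le1$ and $\gamma\operatorname{tr}Z\le1$, we have $\gamma EZE^\top\preceq I$. Therefore

$$\tfrac{d}{dt}\operatorname{tr}S\le c\operatorname{tr}S+2n-(\operatorname{tr}S-b)\operatorname{tr}S,$$

so $S$ and $\eta$ are bounded. Then $\dot Z\preceq\operatorname{Sy}(HZ)+c\eta I$, and stability of the lift bounds $Z$. These bounds do not involve $\alpha$, and they imply global existence.

Let $Y=S+EZE^\top$. The transfer terms cancel because $EE^\dagger=I$, which gives

$$\dot Y=\operatorname{Sy}\big((A-B\hat K)S+EHZE^\top\big)+I.\tag{16}$$

For a unit vector $v$, put $y=v^\top Yv$. Then $|Sv|^2\le\|S\|y$ and $|ZE^\top v|^2\le\|Z\|y$, so (16) implies $\dot y\ge1-c\sqrt y$. Thus $y\ge\min\{y(0),c^{-2}\}$, and $Y^{-1}$ and $K$ are bounded.

By (3) and (11c), equation (16) reads $\dot Y=\operatorname{Sy}((A-BK)Y)+I$. Along the closed loop, $V=x^\top Y^{-1}x$ therefore satisfies

$$\dot V=-|Y^{-1}x|^2\le-V/\|Y\|.$$

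This proves (10).

(ii) Equation (11c) gives

$$K-\hat K=-(\hat KE+F)ZE^\top Y^{-1},\tag{17}$$

so it suffices to bound $Z$. Since $S$ is bounded,

$$\dot S\preceq\operatorname{Sy}\big((A-B\bar K)S\big)+\big(2+c\|\hat K-\bar K\|\big)I.$$

Variation of constants yields $\operatorname{tr}S(t)\le nM^2/\mu+\zeta(t)$, where

$$\zeta(t)=ce^{-2\mu(t-t_0)}+c\int_{t_0}^te^{-2\mu(t-s)}\|\hat K(s)-\bar K(s)\|\,ds.$$

By (13), $\eta\le\max\{0,\zeta-1\}$. Consequently,

$$\|Z(t)\|\le ce^{-\lambda(t-t_0)}+c\int_{t_0}^te^{-\lambda(t-s)}\zeta(s)\,ds.$$

A convolution of two decaying exponentials is bounded by a decaying exponential, so (14) follows.

(iii) Choose $\delta$ small and $\tau_1$ large enough that $\zeta\le1$, and hence $\eta=0$, for $t\ge t'=t_0+\tau_1$. With $g(t)=\int_{t'}^t\gamma\,ds$,

$$Z(t)=e^{-g(t)}\Psi(t,t')Z(t')\Psi(t,t')^\top.$$

Thus $\operatorname{tr}Z\le c_1e^{-g}$, with $c_1$ independent of $\alpha$. The definition of $\gamma$ gives $\dot g\,(1+\alpha c_1e^{-g})\ge\alpha$. Integration yields $g(t)\ge\alpha(t-t'-c_1)$.

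Together with (17), this proves (15) for $t\ge t'$, with $\tau=\tau_1+c_1$. For $t<t'$, (15) follows from boundedness of $K-\hat K$. ∎

**Theorem 2.** *Under Assumption 1, Objective 1 is achievable if and only if the plant is causally stabilizable. In that case, the filter (11), (13) with $\hat K=K^*_{\rho(t)}$ achieves it for every $\alpha>0$. Whenever $\rho=\theta$ on an interval $[t_0,t_1)$,*

$$\|K(t)-K^*_\theta\|\le ce^{-\alpha(t-t_0-\tau)},\qquad t\in[t_0,t_1),\tag{18}$$

*regardless of the earlier values of $\rho$. The constants $c,\lambda,\tau$ in (10) and (18) do not depend on $\alpha$.*

*Proof.* A uniformly bounded causal gain satisfying (10) provides the map in Definition 1. Conversely, Lemma 1 provides a stable lift, and $K^*_\theta$ is bounded on $\mathcal P$. Apply Theorem 1(i), and Theorem 1(iii) with $\bar K=K^*_\theta$. ∎

**Remark 2.** The achievable decay rates are also determined exactly. Objective 1 can be met with some $\lambda>\lambda_0\ge0$ if and only if the plant $(A+\lambda_0I,B)$ is causally stabilizable and every $A^*_\theta+\lambda_0I$ is Hurwitz. For sufficiency, apply Theorem 1 to the shifted plant with the same candidate. Necessity of the first condition is immediate. The second follows by letting $s\to\infty$ in (10) with $t-s$ fixed and $\rho\equiv\theta$.

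**Remark 3.** For constant $B$, the applied gain can be made a continuous controller state, as in [1]. Set $\dot{\tilde K}=\omega(K-\tilde K)$ and $u=-\tilde Kx$. Then $\tilde K$ is bounded independently of $\omega$, and $\tilde x=(I-\omega^{-1}B\tilde K)x$ obeys $\dot{\tilde x}=(A-BK+O(\omega^{-1}))\tilde x$. For large $\omega$, (10) persists by Grönwall's inequality. Also $\tilde K\to K^*_\theta$ for $\rho\equiv\theta$.

### B. Tracking the Time-Varying Optimal Gain

The next result places no restriction on the size or speed of the variations within $\mathcal P$.

**Theorem 3.** *Let $Q\succ0$ and let the plant be causally stabilizable. The controller (11)–(13) satisfies (10). For every $\rho\in\mathcal F$, every model signal $q$, and every $t\ge0$,*

$$\|K(t)-K^\circ_\rho(t)\|\le ce^{-\lambda t}+c\int_0^\infty e^{-\lambda|t-s|}|\rho(s)-q(s)|\,ds,\tag{19}$$

*with $c,\lambda$ independent of $q$. For every initial time $s$ and state $x(s)\ne0$,*

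$$J/J^\circ\le1+c\sup_{t\ge s}\|K(t)-K^\circ_\rho(t)\|^2.\tag{20}$$

*Proof.* Stability follows from Theorem 1(i). For $q(t)=Ce^{\Gamma t}\xi_0$, the error $\tilde\xi=\xi-e^{\Gamma t}\xi_0$ obeys

$$\dot{\tilde\xi}=(\Gamma-LC)\tilde\xi+L(\rho-q).$$

Observability gives $|\xi_0|\le c\int_0^1|q|\,ds\le c+c\int_0^1|\rho-q|\,ds$. Hence $|\tilde\xi(t)|$ is bounded by the right-hand side of (19).

Since $\Pi$ is nonexpansive and fixes $\mathcal P$,

$$|\hat\rho_t(\sigma)-\rho(t+\sigma)|\le\|Ce^{\Gamma\sigma}\|\,|\tilde\xi(t)|+|q(t+\sigma)-\rho(t+\sigma)|.$$

The norm $\|e^{\Gamma\sigma}\|$ grows at most polynomially. Thus (8) proves (19) with $\hat K$ in place of $K$.

By (6), Theorem 1(ii) applies on $[0,\infty)$ with $\bar K=K^\circ_\rho$. Insert the bound just obtained into (14). The convolution of $e^{-\lambda|\cdot|}$ with itself is at most $ce^{-\lambda|\cdot|/2}$, so (19) follows.

Finally, (20) follows from (7), (10), and $J^\circ\ge c^{-1}|x(s)|^2$. ∎

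**Remark 4.** If $\rho$ eventually equals a model signal, $K(t)-K^\circ_\rho(t)$ tends to zero exponentially. With the constants in the model, this gives Objective 1. Adding frequencies gives convergence to the exact periodic or quasi-periodic LQR gain, for all amplitudes and phases that keep $\rho$ in $\mathcal P$.

### C. Minimal Tracking Error for Smooth Trajectories

Fix an integer $r\ge1$. Let $\mathcal F_{r,\nu}$ contain those $\rho\in\mathcal F$ whose derivative $\rho^{(r-1)}$ exists and is $\nu$-Lipschitz. A trajectory with bounded $r$-th derivative that is slowed down by a factor $\varepsilon$ has $\nu=O(\varepsilon^r)$.

In (12) we use the high-gain observer [18]

$$\dot\xi_k=\xi_{k+1}+\binom rk\beta^k(\rho-\xi_1),\qquad k=1,\dots,r,\tag{21}$$

with $\xi_{r+1}=0$ and $\beta\ge1$. Its model signals are the polynomials of degree less than $r$. In Theorem 4 and its proof, constants do not depend on $\beta$ or $\nu$.

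Let $\mathcal W_r$ contain the functions $\psi:\mathbb R\to\mathbb R^p$ that vanish on $(-\infty,0]$ and have a $1$-Lipschitz derivative $\psi^{(r-1)}$. They satisfy $|\psi(\sigma)|\le\sigma^r/r!$ for $\sigma\geq0$. Hence

$$\kappa_r=\sup\{\|\Lambda_\theta(\psi)\|:\theta\in\mathcal P,\ \psi\in\mathcal W_r\}\tag{22}$$

is finite. It depends only on the plant matrices and the frozen LQR solutions.

**Theorem 4.** *Let $Q\succ0$ and let the plant be causally stabilizable.*

*(i) The controller (11)–(13), (21) satisfies (10) with constants independent of $\alpha$ and $\beta$. There is $\nu_0>0$ such that, for $0<\nu\le\nu_0$,*

$$\limsup_{t\to\infty}\sup_{\rho\in\mathcal F_{r,\nu}}\|K(t)-K^\circ_\rho(t)\|\le\big(\kappa_r+c/\beta+c\nu^{1/r}\big)\nu.\tag{23}$$

*Moreover, $J/J^\circ\le1+c\nu^2$ on $\mathcal F_{r,\nu}$ for all sufficiently late initial times.*

*(ii) For every $\varepsilon>0$ and all sufficiently small $\nu$, every gain $K(t)$ determined by $\rho|_{[0,t]}$ satisfies, at every $t\ge0$,*

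$$\sup_{\rho\in\mathcal F_{r,\nu}}\|K(t)-K^\circ_\rho(t)\|\ge(\kappa_r-\varepsilon)\nu.$$

*(iii) If $\kappa_r>0$, there is $c'>0$ with the following property for all sufficiently small $\nu$. For every causal controller, possibly nonlinear, and every initial time $s$, some $\rho\in\mathcal F_{r,\nu}$ and $x(s)\ne0$ give $J/J^\circ\ge1+c'\nu^2$.*

The controllers in (ii) and (iii) may know $\nu$ and need not satisfy (10). Thus, to first order, stability under arbitrary variations costs no tracking accuracy.

*Proof.* (i) The bound $\bar k$ does not depend on $\beta$, so Theorem 1(i) gives the stability claim.

Let $\rho\in\mathcal F_{r,\nu}$ with $\nu\le1$. On $[t,t+\nu^{-1/r}]$, the Taylor polynomial of degree $r-1$ at $t$ differs from $\rho$ by at most $1/r!$, and is therefore bounded. Rescale this interval to $[0,1]$. Equivalence of norms on polynomials then gives $|\rho^{(k)}(t)|\le c\nu^{k/r}$ for $k<r$. Together with $|\rho^{(r)}|\le\nu$, this shows that $\rho$ is $c\nu^{1/r}$-Lipschitz.

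The scaled observer errors $e_k=\beta^{r-k}(\xi_k-\rho^{(k-1)})$ satisfy

$$\dot e_k=\beta\Big(e_{k+1}-\binom rke_1\Big)\quad(k<r),\qquad\dot e_r=-\beta e_1-\rho^{(r)}.$$

The system matrix is $\beta$ times a fixed matrix whose eigenvalues all equal $-1$. The initial errors are bounded uniformly over $\mathcal F_{r,\nu}$. Hence there is a time $t_*$, common to the class, after which $|\xi_k-\rho^{(k-1)}|\le c\nu/\beta$ for all $k$.

Fix $t\ge t_*$ and let $y(\sigma)=\sum_k\xi_k(t)\sigma^{k-1}/(k-1)!$, so that $\hat\rho_t=\Pi(y)$. Taylor's formula gives some $\psi\in\mathcal W_r$ with

$$|\rho(t+\sigma)-y(\sigma)-\nu\psi(\sigma)|\le(c\nu/\beta)(1+\sigma)^r.$$

In particular, $y(\sigma)$ and $\hat\rho_t(\sigma)$ lie within $c\nu(1+\sigma)^r$ of $\rho(t+\sigma)$. The projection acts only if $|y(\sigma)-\rho(t+\sigma)|>d$, so

$$|\hat\rho_t(\sigma)-y(\sigma)|\le|y(\sigma)-\rho(t+\sigma)|^2/d\le c\nu^2(1+\sigma)^{2r}.$$

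Apply Lemma 3 to $\rho(t+\cdot)$ and $\hat\rho_t$, with $\theta=\rho(t)$ and $\varepsilon=c\nu^{1/r}$. This yields

$$\|K^\circ_\rho(t)-\hat K(t)-\nu\Lambda_\theta(\psi)\|\le c\nu/\beta+c\nu^{1+1/r}.$$

Hence $\|\hat K-K^\circ_\rho\|$ is bounded by the right-hand side of (23) on $[t_*,\infty)$. For small $\nu_0$, this bound is at most $\delta$. Theorem 1(iii) with $\bar K=K^\circ_\rho$ then shows that $K-\hat K\to0$ uniformly over the class. This proves (23), and (20) gives the cost bound.

(ii) Since $\Lambda_\theta(\psi)$ is continuous in $\theta$, we can choose $\theta\in\operatorname{int}\mathcal P$ and $\psi\in\mathcal W_r$ with $\|\Lambda_\theta(\psi)\|>\kappa_r-\varepsilon/2$.

We may take $\psi$ compactly supported. To see this, continue it after a large time $T$ by its Taylor polynomial of degree $r-1$. Multiply the result by $\chi(\sigma/T')$, where $T'>T$ and $\chi$ is smooth, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. The $r$-th derivative on $[T',2T']$ is $O(1/T')$, so the new function lies in $\mathcal W_r$ for large $T'$. The change in (9) is at most $c\int_T^\infty\sigma^re^{-2\mu\sigma}d\sigma$, which is arbitrarily small.

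For small $\nu$, both trajectories $\rho^\pm=\theta\pm\nu\psi(\cdot-t)$ lie in $\mathcal F_{r,\nu}$. They agree on $[0,t]$. Lemma 3 gives, uniformly for $0\le a\le t$,

$$K^\circ_{\rho^+}(t-a)-K^\circ_{\rho^-}(t-a)=2\nu\Delta(a)+O(\nu^2),\qquad\Delta(a)=\Lambda_\theta(\psi(\cdot-a)).\tag{24}$$

A causal gain has the same value at time $t$ for both trajectories. Taking $a=0$, one of its two errors is at least $\nu\|\Lambda_\theta(\psi)\|-O(\nu^2)$.

(iii) Choose $\theta,\psi$ as above and a unit vector $v$ with $\Delta(0)v\ne0$. Let $x(s)=v$, and use $\rho^\pm$ with $t=s+h$. By causality, $u$ and $x$ coincide for the two trajectories on $[s,s+h]$.

If either cost exceeds $2J^\circ$, the claim holds. Otherwise $\|\dot x\|_{L^2}\le c$, so $|x-v|\le c\sqrt h$ on this interval. Since $\Delta$ is continuous, we can fix $h>0$, independently of the controller, $s$, and $\nu$, such that

$$|\Delta(a)x(t-a)|\ge|\Delta(0)v|/2\qquad\text{for }0\le a\le h.$$

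By (7), the two excess costs $J-J^\circ$ sum to at least

$$\frac12\int_s^{s+h}\big|R^{1/2}(K^\circ_{\rho^+}-K^\circ_{\rho^-})x\big|^2d\sigma.$$

By (24), this is at least a positive constant times $\nu^2$ for small $\nu$. The claim follows from $J^\circ\le c$. ∎

**Remark 5.** Take $q$ in (19) to be a Taylor polynomial of $\rho$ at $t$. This shows that the same controller has long-run error $O(\nu)$ on every $\mathcal F_{k,\nu}$ with $k\le r$, with a constant that may depend on $\beta$.

## V. Examples

**Example 1 (Improvement over the frozen gain).** Let $\dot x=\rho x+u$, $\mathcal P=[-1,1]$, and $Q=R=1$. With $a_\theta=\sqrt{1+\theta^2}$, we have $K^*_\theta=\theta+a_\theta$. The gain $K^*_{-1}=\sqrt2-1$ does not stabilize the plant at $\theta=1$, so no hyperrectangle satisfies [1, Assump. 3].

A stable lift is given by $E=1$, $F=-2$, and $H=\theta-2$. Equations (9) and (22) give

$$\Lambda_\theta(\psi)=2K^*_\theta\int_0^\infty e^{-2a_\theta\sigma}\psi(\sigma)\,d\sigma,\qquad\kappa_r=\max_{|\theta|\le1}\frac{\theta+a_\theta}{2^ra_\theta^{r+1}}>0.$$

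Take $\rho(t)=\sin(\varepsilon t)$. By Lemma 3, the frozen gain misses the optimal gain by $\varepsilon/2+O(\varepsilon^2)$ at each zero crossing. Theorem 4 reduces the long-run error to $O(\varepsilon^r)$ for any chosen $r$. If the frequency $\varepsilon$ is included in the model, the error tends to zero.

**Example 2 (The frozen schedule is destabilizing).** Let $\mathcal P=[1,4]$, $R=1$, $Q=\varepsilon I$, and

$$A(\theta)=\begin{bmatrix}-1/4&1\\-\theta&-1/4\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

Let $\rho$ alternate between $4$ for a time $\pi/4$ and $1$ for a time $\pi/2$. With $u=0$, each period multiplies the state $(1,0)^\top$ by $-2e^{-3\pi/16}\approx-1.11$. Every $A(\theta)$ is Hurwitz, so $K^*_\theta=O(\varepsilon)$. For small $\varepsilon$, the schedule $K^*_{\rho(t)}$ therefore leaves this loop unstable.

Consequently, the LMIs of [1, Thm. 2] are infeasible for every hyperrectangle containing the optimal gains. Our results apply with $E=I$ and $F(\theta)=[\theta-1\ \ 0]$, for which $H$ is constant and Hurwitz.

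The delay $\tau$ in Theorem 2 cannot be set to zero here. Otherwise, letting $\alpha\to\infty$ would prove (10) for the unstable schedule.

**Example 3 (The projected gradient flow can be trapped).** Consider the parameter-independent data

$$A=\begin{bmatrix}-4&1&0\\-4&0&1\\-6&0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\\14\end{bmatrix},\qquad Q=0,\quad R=1.$$

For $K=[k\ \ 0\ \ 0]$, the characteristic polynomial is $\pi_k(s)=s^3+(4+k)s^2+(4+k)s+6+14k$. It is Hurwitz for $k>-3/7$, and $K^*=0$.

The cost $f_K$ of [1], which is (4) summed over the unit initial states, equals $k^2$ times the squared $H_2$ norm of $(s^2,s,1)/\pi_k(s)$. That is,

$$f_K=\frac{k^2}{2((k-3)^2+1)}\Big(5+k+\frac{4+k}{6+14k}\Big).$$

It equals $20$ at $k=6$ and exceeds $36$ at $k=3$.

For small $h>0$, the hyperrectangle $[-1/4,7]\times[-h,h]^2$ consists of stabilizing gains and contains $K^*$ in its interior, so [1, Assump. 3] holds. Moreover, $f_K>30$ on its cross-section $K_1=3$. The projected flow of [1] never increases $f_K$. Started at $[6\ \ 0\ \ 0]$, it cannot cross this section and does not converge to $K^*$, contrary to [1, Thm. 3]. By continuity, the same holds for $Q=\varepsilon I$ with small $\varepsilon>0$.

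## VI. Conclusion

For polytopic LPV systems with well-posed frozen LQR problems, causal stabilizability is exactly the condition under which a dynamic gain can be uniformly exponentially stabilizing and converge to the frozen LQR gain. For $Q\succ0$, the same filter combined with a forecast tracks the time-varying optimal gain. Its worst-case error under a small derivative bound is minimal to first order as the observer gain grows.

Two computational limitations remain. Beyond the quadratically stabilizable case, we give no bound on the dimension of the lift. In addition, the predictive candidate requires integrating or tabulating a Riccati solution. By Theorem 1(i), any bounded approximation of that candidate preserves stability.

## Appendix

### A. Proof of Lemma 1

The proof combines the value-function norm of [10] with the Euler and polytope construction of [8].

Given a lift, set $z(0)=E^\dagger x(0)$, $\dot z=Hz$, and $u=Fz$. Then $x=Ez$, and the energy is at most $c|x(0)|^2$.

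Conversely, let $w(x_0)$ be the infimum over causal maps of $\sup_\rho(\int_0^\infty(|x|^2+|u|^2)\,dt)^{1/2}$ with $x(0)=x_0$. Scaling and adding causal maps shows that $w$ is a seminorm. By (2), it is a norm.

Fix $\theta\in\mathcal P$, $h\in(0,1]$, a state with $w(x_0)=1$, and a causal map with worst-case energy at most $1+h^2$. All trajectories equal to $\theta$ on $[0,h)$ produce the same input there. The subsequent inputs define a causal map for the state $x(h)$. Hence

$$w(x(h))^2\le1+h^2-\int_0^h|x|^2dt.$$

Since $\|\dot x\|_{L^2}\le c$, we have $|x-x_0|\le c\sqrt h$ on $[0,h]$. Let $\bar u$ be the mean input on this interval. Then $x(h)=x_0+h(A(\theta)x_0+B(\theta)\bar u)+O(h^{3/2})$, and so

$$w\big(x_0+h(A(\theta)x_0+B(\theta)\bar u)\big)\le1-\tfrac h2|x_0|^2+O(h^{3/2}),$$

uniformly in $x_0$ and $\theta$. Fix $h$ so small that the right-hand side is always at most some $\vartheta<1$.

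Choose the columns of $E$ on the unit sphere of $w$ so densely that their symmetric convex hull contains a $w$-ball of radius greater than $\vartheta$. Then $E$ has full row rank. Applying the preceding bound to each column gives, for each $\theta$, matrices $F,G$ with

$$E+h(A(\theta)E+B(\theta)F)=EG,\qquad\|G\|_1<1.$$

For nearby $\theta'$, both relations hold with the same $F$ and with $G$ replaced by

$$G+hE^\dagger\big[(A(\theta')-A(\theta))E+(B(\theta')-B(\theta))F\big].$$

The relations are convex in $(F,G)$. A partition of unity therefore gives continuous solutions on $\mathcal P$, with $\bar g=\max_\theta\|G(\theta)\|_1<1$.

Now $H=(G-I)/h$ satisfies (3). Grönwall's inequality applied to $e^{t/h}z(t)$ gives $\|\Psi(t,s)\|_1\le e^{-(1-\bar g)(t-s)/h}$. Finally, scale $E$ and $F$ by a common factor to obtain $\|E\|\le1$. ∎

### B. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* For $\theta'\in\mathcal P_d$ with nearest point $\theta\in\mathcal P$, set $F(\theta')=F(\theta)$ and

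$$H(\theta')=H(\theta)+E^\dagger\big[(A(\theta')-A(\theta))E+(B(\theta')-B(\theta))F(\theta)\big].$$

This preserves (3) and perturbs $H$ by $O(d)$. For small $d$, Grönwall's inequality shows that it is a stable lift on $\mathcal P_d$.

The finite-horizon solutions of (5) with zero terminal value represent the optimal finite-horizon costs. They increase with the horizon. They are bounded above because of the lift and, for horizons of length at least one, below because of (2) and $Q,R\succ0$. Their limit $P_\rho$ solves (5) by dominated convergence in its integral form.

Differentiation gives

$$\tfrac{d}{dt}\,x^\top P_\rho x=-x^\top Qx-u^\top Ru+|R^{1/2}(u+K^\circ_\rho x)|^2.$$

For $u=-K^\circ_\rho x$, this proves (6). For any input of finite cost, $x,\dot x\in L^2$, so $x\to0$ and integration proves (7).

Let primes denote quantities along $\rho'$, and put $D=BR^{-1}B^\top$. Subtracting the two Riccati equations gives

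$$-\tfrac{d}{dt}(P-P')=(A-DP)^\top(P-P')+(P-P')(A'-D'P')+W,$$

$$W=P(A-A')+(A-A')^\top P'-P(D-D')P'.$$

Since $P-P'$ is bounded, (6) implies

$$P_\rho(0)-P_{\rho'}(0)=\int_0^\infty\Phi^\circ_\rho(\sigma,0)^\top W(\sigma)\,\Phi^\circ_{\rho'}(\sigma,0)\,d\sigma.\tag{25}$$

As $\|W\|\le c|\rho-\rho'|$, this proves (8) at $t=0$. A time shift gives the general case. ∎

*Proof of Lemma 3.* Comparison with the constant trajectory $\theta$ in (8) gives $\|P_\rho(\sigma)-P^*_\theta\|\le c\varepsilon(1+\sigma)^r$. The optimal closed-loop matrix differs from $A^*_\theta$ by the same order. Variation of constants and (6) then give

$$\|\Phi^\circ_\rho(\sigma,0)-e^{A^*_\theta\sigma}\|\le c\varepsilon(1+\sigma)^{r+1}e^{-\mu\sigma}.$$

The same estimates hold for $\rho'$.

Write $D-D'=(B-B')R^{-1}B^\top+B'R^{-1}(B-B')^\top$. Each term of $W$ then has one factor linear in $\rho-\rho'$, and its other factors are bounded. Replacing those other factors by their values at the constant trajectory $\theta$ turns $W$ into

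$$\operatorname{Sy}\Big(P^*_\theta\sum_i(\rho_i-\rho'_i)(A_i-B_iK^*_\theta)\Big),$$

with error at most $c\varepsilon\nu(1+\sigma)^{2r}$.

Make these replacements in (25) and multiply by $R^{-1}B(\theta)^\top$. The result is $\Lambda_\theta(\rho-\rho')$, with total error at most $c\varepsilon\nu\int_0^\infty(1+\sigma)^{2r+1}e^{-2\mu\sigma}d\sigma$. ∎
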